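\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\Emu}{E^{\mu}}
\newcommand{\Epath}{E^{\mathrm{path}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Contextual Bandits with Linear Payoffs and Adaptive Contexts:\\
Near-Optimal Regret on Every Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

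\begin{document}
\maketitle

\begin{abstract}
Agrawal and Goyal proved that Thompson Sampling has regret
$\tilde O(d\sqrt{T\min\{d,\log N\}})$ for $N$-armed contextual bandits with
$d$-dimensional linear payoffs and adaptively chosen contexts. Such a bound is
vacuous for large $d$, even if the contexts are short in most directions. Under
the same assumptions, we give a polynomial-time algorithm with high probability
regret $\tilde O(\Psi\sqrt T)$, where $\Psi\le\tilde O(d^{3/4})$ is an explicit
function of the information gain of the contexts that actually appear. The
algorithm is told nothing about their geometry. We prove that it is minimax
optimal, up to factors polylogarithmic in $N$ and $T$, on every ellipsoid of
contexts. When the information gain of $n$ observations grows like $n^\kappa$ and
there are many arms, the optimal exponent of $T$ is
$\frac12+\max\{\frac{\kappa}{2},\frac{3\kappa}{4(1+\kappa)}\}$. For every
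$0<\kappa<1$, this improves on the exponent $\frac12+\frac{\kappa}{1+\kappa}$ of
UCB with tuned regularization. It also exhibits a threshold: an adaptive
adversary forces a larger exponent than an oblivious one if and only if
$\kappa<1/2$.
\end{abstract}

\section{Introduction}

A learner in a bandit problem sees only the consequences of her own choices, so
she has to pay for whatever she learns. In the contextual version, each of $T$
rounds offers $N$ arms, and every arm comes with a feature vector, its context.
Payoffs are \emph{linear} if the mean reward of an arm is the inner product of
its context with an unknown vector $\mu\in\RR^d$. The regret is the total mean
reward lost relative to playing the best arm in each round.

The difficulty of the problem depends on how the contexts are produced. An
\emph{oblivious} adversary fixes them in advance. An \emph{adaptive} adversary
sees past plays and rewards, and can steer the contexts towards the directions in
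which the learner's estimate is wrong. For the adaptive case, Theorem~1 of
\citet{AG} bounds the regret of Thompson Sampling by the smaller of
$\tilde O(d^{3/2}\sqrt T)$ and $\tilde O(d\sqrt{T\log N})$. Recently,
\citet{Jin} identified the best possible bound in terms of $d$. For $T\ge d^2$
and polynomially many arms, it is $\min\{N,d\}^{1/4}\sqrt{dT}$ up to logarithmic
factors.

However, $d$ is often a poor measure of size. Rich feature maps, and kernels in
particular, produce contexts with a few long directions and a great many short
ones. The usual substitute for $d$ is then the information gain $\gamma(T)$,
which roughly counts the directions that can be resolved with $T$ observations.
Against an oblivious adversary, regret $\tilde O(\sqrt{T\gamma(T)})$ is
achievable \citep{Valko}. The standard analyses that tolerate an adaptive
adversary give $\tilde O(\gamma(T)\sqrt T)$, which is useless once
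$\gamma(T)\ge\sqrt T$. Stronger regularization restores sublinear regret
\citep{WWR}, but a polynomial gap remains.

In this paper, we close this gap. We keep the assumptions of \citet{AG} and prove
a regret bound in which $d$ does not appear. The bound depends on the whole
function $n\mapsto\gamma(n)$, and we show that it is tight up to logarithmic
factors for every ellipsoid of contexts. One might expect adaptivity to be most
harmful when the information gain is large, since that is where the earlier
bounds break down. The opposite is true. If $\gamma(n)$ grows like $n^\kappa$
with $\kappa\ge1/2$, our algorithm attains the oblivious rate
$\tilde O(\sqrt{T\gamma(T)})$ against adaptive adversaries. If $\kappa<1/2$, no
algorithm can guarantee this rate.

Our algorithm is randomized, but it is not Thompson Sampling: we improve the
guarantee for the problem by changing the algorithm. Its main new feature is that
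it splits each context into pieces of different scales, and estimates the mean
reward of each piece with a different learning rate.

\section{Problem setting and algorithm description}

\subsection{Problem setting}\label{sec:setting}

There are $N\ge2$ arms. In round $t=1,\dots,T$, an adversary who knows $\mu$ and
the entire past displays contexts $b_1(t),\dots,b_N(t)\in\RR^d$. The learner
plays an arm $a(t)$ and receives
\[
r_t=x_t^\top\mu+\xi_t,\qquad\text{where } x_t=b_{a(t)}(t).
\]
Given the past, the current contexts and $a(t)$, the noise is $R$-sub-Gaussian:
the conditional mean of $e^{\omega\xi_t}$ is at most $e^{\omega^2R^2/2}$ for all
real $\omega$. We assume $\|b_i(t)\|\le1$ and $\|\mu\|\le1$ in the Euclidean
norm. The gap of arm $i$ and the total regret are
\[
\Delta_i(t)=\max_{i'}b_{i'}(t)^\top\mu-b_i(t)^\top\mu,\qquad
\Reg(T)=\sum_{t=1}^T\Delta_{a(t)}(t).
\]
We write $\|y\|_A^2=y^\top Ay$ and $x\wedge y=\min\{x,y\}$. In our results,
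$\tilde O$ hides factors polylogarithmic in $N$, $T$ and the inverse failure
probability $1/\delta$, and treats $R$ as a constant.

\begin{definition}
For a subset $\cX$ of the unit ball and a real $n>0$, the information gain is
\[
\gamma(n)=\sup_\pi\ \ln\det\Big(I+n\sum_b\pi(b)\,bb^\top\Big),
\]
where $\pi$ ranges over finitely supported distributions on $\cX$. Define
\[
\Psi(\cX)=\sup_{0<n\le T}
\Big[\gamma(n)\,\big(\gamma(n)\wedge N\big)\,
\Big(\gamma(n)\wedge\frac Tn\Big)\Big]^{1/4}.
\]
\end{definition}

Both quantities are monotone in $\cX$, and $\gamma(n)\le n\wedge d\ln(1+n)$.

\begin{remark}
For compact $\cX$ and integer $n$, $\gamma(n)$ is within a constant factor of the
maximum information gain of \citet{Srinivas}, which restricts $\pi$ to empirical
distributions of $n$ points. Indeed, let $V_0=I$ and
$V_t=V_{t-1}+b_tb_t^\top$, where $b_t\in\cX$ maximizes $\|b\|_{V_{t-1}^{-1}}$.
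Then $\gamma(n)\le\ln\det V_n+n\max_b\|b\|^2_{V_n^{-1}}\le3\ln\det V_n$.
\end{remark}

\subsection{The multiscale algorithm}\label{sec:algo}

After dividing all rewards by $\max\{1,R\}$, we may and do assume $R\le1$. Put
\[
h=\lceil\log_2(T+1)\rceil,\qquad L=\ln(4NTh^2/\delta)\ge2 .
\]
The algorithm runs in epochs $J=0,1,\dots$. Each epoch discards all earlier data
and counts its rounds from $1$. Epoch $J$ has scales $j=0,\dots,J$ and parameters
\begin{gather*}
\lambda=2^JL,\qquad k_0=\lambda\wedge N,\qquad
\psi=(\lambda^2k_0)^{1/4},\qquad \epsilon=L^{1/4}\psi/\sqrt T,\\
n_j=2^jT/\lambda,\qquad k_j=\sqrt{2^j\lambda k_0}\ \ (j\ge1),\qquad
\eta_j=k_j/\sqrt{Lk_0},\qquad \beta=10h\sqrt{\eta_0L}.
\end{gather*}
Here $\psi$ is the current guess for $\Psi$, $k_j$ is the number of directions
allowed at scale $j$, and $\eta_j$ is the learning rate at that scale. Let
\[
B(t)=\lambda I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad
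s_i(t)=\|b_i(t)\|_{B(t)^{-1}}.
\]

\paragraph{Choosing an arm:}
Suppose an estimate $\hmu(t)$ is given, and abbreviate $b_i=b_i(t)$. For a
distribution $p$ on the arms, let
\begin{gather*}
A=\sum_ip_ib_ib_i^\top,\qquad Q_j=(I+n_jA)^{-1},\qquad
\ell_{ij}=n_j\,b_i^\top Q_jb_i,\\
U_i=b_i^\top\hmu(t)+\beta s_i(t)+10h\epsilon\sum_{j=0}^J\frac{\ell_{ij}}{k_j}.
\end{gather*}
The algorithm selects, by a fixed deterministic rule, a distribution $p=p(t)$
such that
\begin{equation}\label{eq:design}
\max_iU_i\le\sum_ip_iU_i+3\epsilon .
\end{equation}
One exists, because $(U_i)_i$ is the gradient of the concave function
\begin{equation}\label{eq:objective}
p\ \mapsto\ \sum_ip_i\big(b_i^\top\hmu(t)+\beta s_i(t)\big)
+10h\epsilon\sum_{j=0}^J\frac{\ln\det(I+n_jA)}{k_j},
\end{equation}
so a maximizer over the simplex satisfies \eqref{eq:design} with no slack. We
write $A(t)$, $Q_j(t)$, $\ell_{ij}(t)$ for the values at $p(t)$. The epoch
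continues as long as
\begin{equation}\label{eq:check}
\ln\det\frac{B(t)+b_ib_i^\top}{\lambda}\le\lambda\ \text{ for all }i,
\qquad
\sum_ip_i(t)\ell_{ij}(t)\le k_j\ \text{ for all }j.
\end{equation}

\paragraph{Estimating $\mu$:}
With $n_{-1}=0$ and $Q_{-1}=I$, split every context, played or not, into pieces:
\begin{equation}\label{eq:split}
b_i(t)=\sum_{j=0}^Jc_{ij}(t)+Q_J(t)b_i(t),\qquad
c_{ij}(t)=\big(Q_{j-1}(t)-Q_j(t)\big)b_i(t).
\end{equation}
Each piece $c=c_{ij}(\tau)$ starts its own \emph{probe}. This is the sequence
given by $z_\tau=c$, $S_\tau=0$ and, for $u\ge\tau$,
\begin{equation}\label{eq:probe}
v_u=\eta_jB(u)^{-1}z_u,\qquad z_{u+1}=z_u-A(u)v_u,\qquad
S_{u+1}=S_u+(v_u^\top x_u)\,r_u .
\end{equation}
The number $S_u$ estimates $(c-z_u)^\top\mu$, and $z_u$ is the part of $c$ that
has not been measured yet. Let $C(t)$ be the set of all $\theta$ with
$\|\theta\|\le2$ such that
\begin{equation}\label{eq:constraint}
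|S_u-(c-z_u)^\top\theta|\le5\sqrt{\eta_jL}\,\|c\|_{B(\tau)^{-1}}
\end{equation}
for every piece $c=c_{ij}(\tau)$ and all $\tau<u\le t$. The sets $C(t)$ are
closed, convex and decreasing, and $C(t)$ depends only on the rounds before $t$.
The estimate is
\[
\hmu(t)=\arg\min_{\theta\in C(t)}F_t(\theta),\qquad
F_t(\theta)=\lambda\|\theta\|^2+\sum_{\tau<t}(r_\tau-x_\tau^\top\theta)^2,
\]
with $\hmu(t)=0$ if $C(t)$ is empty.

\begin{algorithm}[ht]
\caption{Multiscale sampling for contextual bandits}\label{alg:main}
\begin{algorithmic}
\STATE Start epoch $J=0$.
\FOR{each of the $T$ rounds}
\STATE Observe the contexts. Compute $\hmu(t)$, and $p(t)$ satisfying
\eqref{eq:design}.
\WHILE{\eqref{eq:check} fails}
\STATE Increase $J$ by one, start the new epoch at the current round, and
recompute $\hmu$ and $p$.
\ENDWHILE
\STATE Play $a(t)\sim p(t)$ and observe $r_t$.
\STATE Start a probe for each $c_{ij}(t)$, and advance all probes of the epoch by
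\eqref{eq:probe}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Required knowledge:}
The parameters depend only on $N$, $T$, $R$ and $\delta$. No bound on the
information gain is needed.

\paragraph{Computational efficiency:}
A round consists of updating at most $NTh$ probes and approximately solving two
convex programs. This takes a number of arithmetic operations polynomial in $d$,
$N$, $T$ and $L$ (Appendix~\ref{app:compute}). Unlike Thompson Sampling, the
algorithm needs the arms as an explicit list.

\subsection{Our Results}

\begin{theorem}\label{th:upper}
Let $0<\delta<1$, and let $\cX$ be the random set of all contexts displayed in
the $T$ rounds. Against any adaptive adversary, with probability at least
$1-\delta$, Algorithm~\ref{alg:main} has regret
\[
\Reg(T)\le500\max\{1,R\}\,h^2\sqrt T\,\big(L^{1/4}\,\Psi(\cX)+L\big).
\]
\end{theorem}

\begin{theorem}\label{th:lower}
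Let $\cE=\{b\in\RR^d:\sum_mb_m^2/\rho_m^2\le1\}$, where
$1\ge\rho_1\ge\dots\ge\rho_d>0$ and $\rho_1^2T\ge1$. Define
\[
\Lambda=\max_{m\le d:\ m\le\rho_m^2T}
\big[(m\wedge N)\,(m^2\wedge\rho_m^2T)\big]^{1/4}.
\]
Then $\Psi(\cE)\le(3h)^{3/4}\Lambda$. Moreover, for every algorithm there are a
parameter with $\|\mu\|\le1/2$ and an adaptive adversary with contexts in $\cE$
such that, under standard Gaussian noise,
\[
\Ex\,\Reg(T)\ge c\,\Lambda\sqrt T ,
\]
where $c>0$ is a universal constant.
\end{theorem}

Since $\Lambda\ge1$, taking $\delta=1/(2T)$ shows that the minimax expected
regret on $\cE$ is $\tilde\Theta(\Lambda\sqrt T)$. One algorithm attains it for
all these ellipsoids simultaneously.

\begin{corollary}\label{cor:poly}
Fix $0<\kappa<1$, and let
\[
e(\kappa)=\frac12+\max\Big\{\frac\kappa2,\ \frac{3\kappa}{4(1+\kappa)}\Big\}.
\]
If the contexts lie in a set with $\gamma(n)=\tilde O(n^\kappa)$ for
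$1\le n\le T$, then $\Reg(T)=\tilde O(T^{e(\kappa)})$ with probability at least
$1-\delta$. The ellipsoid with $\rho_m^2=m^{1-1/\kappa}$ is such a set. If
$d,N\ge T^\kappa$, every algorithm has worst-case expected regret
$\Omega(T^{e(\kappa)})$ on it.
\end{corollary}

\begin{remark}[The price of adaptivity]
On this ellipsoid, with $d,N\ge T^\kappa$, the optimal exponent against oblivious
adversaries is $(1+\kappa)/2$. The upper bound is that of \citet{Valko}. The
lower bound is the classical $\Omega(\sqrt{mT})$ bound \citep{ACFS} for the fixed
arms $\rho_me_1,\dots,\rho_me_m$ with $m=\lfloor T^\kappa\rfloor$; it needs only
one nonzero mean, of order $\sqrt{m/T}\le\rho_m$. Finally,
$e(\kappa)=(1+\kappa)/2$ exactly when $\kappa\ge1/2$.
\end{remark}

\begin{remark}[Dependence on $d$]\label{rem:d}
We always have $\Psi\le(N\wedge dh)^{1/4}\sqrt{dh}$. So for $L\le d$,
Theorem~\ref{th:upper} gives $((N\wedge d)L)^{1/4}\sqrt{dT}$ up to powers of
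$\log T$, which is the rate of \citet{Jin}. The proof does not use that $d$ is
finite, and the theorem holds in any separable Hilbert space.
\end{remark}

\subsection{Related Work}

In terms of the dimension, regret $\tilde O(\sqrt{dT})$ is achievable against
oblivious adversaries \citep{Auer,Chu}. Against adaptive ones, OFUL has regret
$\tilde O(d\sqrt T)$ \citep{APS}, and SquareCB has regret $\tilde O(\sqrt{NdT})$
\citep{FR}. \citet{Jin} obtains the rate in Remark~\ref{rem:d} with algorithms
that are not polynomial-time, and proves nearly matching lower bounds on the unit
ball for $T\ge d^2$. Norm constraints alone allow regret of order
$N^{1/2}T^{3/4}$ \citep{ABL,FR}. None of these bounds benefits from a decaying
spectrum. For Thompson Sampling itself, \citet{AL} give another proof of the
$d^{3/2}\sqrt T$ bound, and \citet{Gopalan} gives variants with regret
$O(d\sqrt T)$ when the set of arms is fixed.

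In terms of the information gain, kernel versions of UCB and Thompson Sampling
have regret of order $\gamma(T)\sqrt T$ \citep{Srinivas,CG}. The
$\tilde O(\sqrt{T\gamma(T)})$ bound of \citet{Valko} relies on an independence
property that adaptive contexts destroy; see \citet{MS} for a general lower bound
of this order. \citet{Lattimore} shows that confidence intervals under adaptive
designs must in general be much wider than under fixed designs. Polynomial
eigendecay leads to $\gamma(n)=\tilde O(n^\kappa)$ \citep{VKP}, and for this case
\citet{WWR} improve UCB by enlarging the ridge parameter. They consider a fixed
set of arms, but their confidence sets remain valid for adaptive contexts. The
resulting exponents of $T$ are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
 & Contexts & Exponent & At $\kappa=1/2$\\
\hline
\citet{Valko} & oblivious & $\frac12+\frac\kappa2$ & $3/4$\\
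UCB, standard analysis & adaptive & $\frac12+\kappa$ & $1$\\
UCB as tuned by \citet{WWR} & adaptive & $\frac12+\frac{\kappa}{1+\kappa}$ & $5/6$\\
Corollary~\ref{cor:poly} (tight) & adaptive &
$\frac12+\max\{\frac\kappa2,\frac{3\kappa}{4(1+\kappa)}\}$ & $3/4$\\
\hline
\end{tabular}
\end{center}

The correct exponent cannot be read off from the finite-dimensional rate.
Substituting $\gamma(T)$ for $d$ in $d^{3/4}\sqrt T$ would give
$\frac12+\frac{3\kappa}4$, which exceeds $e(\kappa)$ for all $\kappa>0$. For
Mat\'ern-type kernels there are also methods that partition the input domain
\citep{JBG,VO}. They use structure that a general set of contexts lacks.

Several of our tools are borrowed. The recursion \eqref{eq:probe} is a variant of
the online decorrelation of \citet{DMST}. Exploration by a log-determinant
barrier is due to \citet{FGMZ}, and regularized designs were used for kernel
bandits by \citet{CKJ}. The large ridge parameter follows \citet{WWR}. Trading a
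small UCB bonus against a limited budget of larger errors is the principle behind
the upper bound of \citet{Jin}, and our lower bound adapts the planted-arm
construction of that paper to balls of small radius. Our contribution is the
estimator and the multiscale analysis, which together show that an ellipsoid is
no harder, up to logarithms, than its hardest inscribed ball.

\section{Regret Analysis: Proof of Theorem \ref{th:upper}}

\subsection{Challenges and proof outline}

An adaptive adversary can correlate today's contexts with yesterday's noise, so
narrow confidence intervals for the current arms are not available. But it cannot
correlate them with tomorrow's noise. A probe uses this to measure a vector
\emph{after} it has been displayed, with an error that does not depend on the
dimension.

Such measurements come too late to be used directly. However, all later estimates
must agree with them, and the estimates cannot move much in total. We deduce
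(Lemma~\ref{lem:error}) that for a piece $c$ displayed at time $t$ and probed
with learning rate $\eta$,
\[
c^\top(\mu-\hmu(t))=c^\top y(t)\pm\tilde O\big(\sqrt\eta\,\|c\|_{B(t)^{-1}}\big),
\qquad \sum_t\|y(t)\|^2_{A(t)}=\tilde O(\lambda/\eta).
\]
If $k$ directions have to be explored, the vectors $y(t)$ cost about
$\sqrt{Tk\lambda/\eta}$ in regret. So the learning rate should be large when
there are many directions, and small when $c$ is long.

The main difficulty is that a context is long and also spreads over many
directions. Probing it whole, with the best single $\eta$, leads only to
$\gamma(T)^{1/4}\sqrt{\lambda T}$, where $\lambda\approx\gamma(T/\lambda)$. For
$\kappa=1/2$ this is $T^{19/24}$ rather than $T^{3/4}$. The decomposition
\eqref{eq:split} separates the two effects. For $j\ge1$, a typical piece at scale
$j$ involves at most $k_j$ directions and has squared length at most $k_j/n_j$
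(Lemma~\ref{lem:pieces}). Pieces with many directions are therefore short, and
tolerate a large learning rate. Balancing the two errors at each scale costs
about $\sqrt T(k_j^2T/n_j)^{1/4}=\psi\sqrt T$. The optimal arm need not be
typical, but its pieces are paid for by the terms $\ell_{ij}/k_j$ in its index
$U_i$ (Lemma~\ref{lem:round}).

\subsection{Formal proof}

In Lemmas~\ref{lem:events}--\ref{lem:epoch} we fix $J\le h-1$. We run epoch $J$
for $T$ rounds against an adversary for which \eqref{eq:check} never fails. In
particular,
\begin{equation}\label{eq:logdet}
\sum_{t=1}^T\ln\big(1+s_{a(t)}(t)^2\big)=\ln\det\frac{B(T+1)}\lambda\le\lambda .
\end{equation}
The general case is reduced to this one at the end of the section.

The parameters satisfy $T\epsilon^2=\lambda\sqrt{Lk_0}$ and
$k_0^2\le k_j^2\le2^j\lambda k_0$ for all $0\le j\le J$. Together with
$\lambda=2^JL$, this gives
\begin{equation}\label{eq:params}
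1\le\eta_jL\le\lambda,\qquad
\frac{\lambda k_j}{\eta_j}=\eta_0L\lambda=T\epsilon^2,\qquad
\frac{\eta_jL}{\lambda n_j}\le\frac{\epsilon^2}{k_j},\qquad
\frac1{n_J}\le\frac{\epsilon^2}{k_J}.
\end{equation}
Since $A(t)\preceq I$ and $B(t)\succeq\lambda I\succeq\eta_jI$, we also have
\begin{equation}\label{eq:step}
\eta_jA(t)^{1/2}B(t)^{-1}A(t)^{1/2}\preceq I,\qquad
\eta_jA(t)B(t)^{-1}A(t)\preceq A(t).
\end{equation}

\begin{definition}
Let $\cF_{t-1}$ be generated by everything before round $t$ and the contexts of
round $t$. It determines $B(t)$, $\hmu(t)$, $p(t)$, $A(t)$, the pieces
$c_{ij}(t)$, and $z_t,v_t,S_t$ for every probe started in rounds $1,\dots,t$.
\end{definition}

\begin{definition}
Let $\Emu$ be the event that $\theta=\mu$ satisfies all the constraints
\eqref{eq:constraint} with the constant $5$ replaced by $4$.

For the analysis only, set $\hmu(T+1)=\mu$. For $0\le q<h$, let
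$\cT_q=\{1,T+1\}\cup\{1\le t\le T:2^q\text{ divides }t\}$. Let $\Epath$ be the
event that for every such $q$,
\[
\sum_{t<t'\text{ consecutive in }\cT_q}\|\hmu(t')-\hmu(t)\|^2_{B(t)}\le10\lambda .
\]
\end{definition}

\begin{lemma}\label{lem:events}
$\Pr(\Emu\cap\Epath)\ge1-(2NT+1)he^{-L}$.
\end{lemma}
\begin{proof}
Both events are controlled by exponential super-martingales. The details are in
Appendix~\ref{app:events}.
\end{proof}

The next lemma turns the delayed measurements into a statement about the current
estimate.

\begin{lemma}\label{lem:error}
On $\Emu\cap\Epath$, for every scale $j$ there are vectors
$y_j(1),\dots,y_j(T)$ such that
\[
\sum_{t=1}^T\|y_j(t)\|^2_{A(t)}\le\frac{20h^2\lambda}{\eta_j}
\]
and, for all $t$ and $i$,
\[
\big|c_{ij}(t)^\top\big(\mu-\hmu(t)-y_j(t)\big)\big|
\le10h\sqrt{\eta_jL}\,\|c_{ij}(t)\|_{B(t)^{-1}} .
\]
\end{lemma}
\begin{proof}
The argument is deterministic, and the vectors may depend on the future. Write
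$\eta=\eta_j$. We use a dyadic decomposition of time, as in the
Rademacher--Menshov inequality. Let
$u_q(t)=\min\{T+1,\,2^q\lceil t/2^q\rceil\}$. Then $u_0(t)=t$ and $u_h(t)=T+1$,
so
\begin{equation}\label{eq:dyadic}
\mu-\hmu(t)=\sum_{q=0}^{h-1}\big[\hmu(u_{q+1}(t))-\hmu(u_q(t))\big].
\end{equation}
Fix $q$. If $u_q(t)=T+1$, the $q$th term vanishes, and we put $y^q(t)=0$. The
other rounds split into intervals $W=\{t:u_q(t)=u\}$ with right endpoint
$u\le T$. On such an interval $u'=u_{q+1}(t)$ is constant, and it is either $u$
or the successor of $u$ in $\cT_q$. Let $D=\hmu(u')-\hmu(u)$, and define $y^q$ on
$W$ backwards in time:
\[
y^q(u)=D,\qquad y^q(t)=\big(I-\eta B(t)^{-1}A(t)\big)\,y^q(t+1).
\]

This recursion is the transpose of the one for $z$ in \eqref{eq:probe}. Hence the
probe started from $c=c_{ij}(t)$, $t\in W$, satisfies
$z_u^\top D=c^\top y^q(t)$. On $\Emu$, both $\hmu(u)$ and $\hmu(u')$ belong to
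$C(u)$. Subtracting their constraints \eqref{eq:constraint} gives
\begin{equation}\label{eq:level-error}
|c^\top(D-y^q(t))|=|(c-z_u)^\top D|\le10\sqrt{\eta L}\,\|c\|_{B(t)^{-1}} .
\end{equation}
(For $t=u$ the left side is zero.)

Now let $t\in W$ with $t<u$. Expanding the square, and using \eqref{eq:step} and
$B(t)\preceq B(t+1)$,
\[
\|y^q(t)\|^2_{B(t)}\le\|y^q(t+1)\|^2_{B(t+1)}-\eta\|y^q(t+1)\|^2_{A(t)} .
\]
Also $\|y^q(t)\|_{A(t)}\le\|y^q(t+1)\|_{A(t)}$, because $A(t)^{1/2}y^q(t)$ is the
image of $A(t)^{1/2}y^q(t+1)$ under the contraction
$I-\eta A(t)^{1/2}B(t)^{-1}A(t)^{1/2}$. For the endpoint we have
$\|D\|^2_{A(u)}\le\|D\|^2\le\|D\|^2_{B(u)}/\eta$. Telescoping yields
\[
\sum_{t\in W}\|y^q(t)\|^2_{A(t)}\le\frac2\eta\|D\|^2_{B(u)} .
\]
Summing over the intervals and using $\Epath$, we get
$\sum_t\|y^q(t)\|^2_{A(t)}\le20\lambda/\eta$.

Take $y_j(t)=\sum_{q<h}y^q(t)$. The first claim follows from the triangle
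inequality, and the second from \eqref{eq:dyadic} and \eqref{eq:level-error}.
\end{proof}

The number $\ell_{ij}$ controls both how well a piece is explored and how long it
is.

\begin{lemma}\label{lem:pieces}
In every round, for all $i$, $j$ and all vectors $y$,
\[
|c_{ij}^\top y|\le\sqrt{\ell_{ij}}\,\|y\|_A,\qquad
\|Q_jb_i\|\le\sqrt{\frac{\ell_{ij}}{n_j}},\qquad
\|c_{ij}\|_{B^{-1}}\le s_i\mathbf 1\{j=0\}+\sqrt{\frac{\ell_{ij}}{\lambda n_j}} .
\]
\end{lemma}
\begin{proof}
The matrices $A,Q_0,\dots,Q_J$ commute, and both $Q_j$ and $n_jAQ_j$ lie between
$0$ and $I$. We have $c_{ij}=Af$ with $f=(n_j-n_{j-1})Q_{j-1}Q_jb_i$, and
\[
\|f\|_A^2\le n_j^2\,b_i^\top AQ_j^2b_i\le n_j\,b_i^\top Q_jb_i=\ell_{ij}.
\]
Cauchy--Schwarz gives the first claim. The second follows from
$Q_j^2\preceq Q_j$. For the third, note that $c_{i0}=b_i-Q_0b_i$. For $j\ge1$ we
have $n_j=2n_{j-1}$, so $c_{ij}=(n_{j-1}AQ_{j-1})Q_jb_i$ has norm at most
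$\|Q_jb_i\|$. In both cases, apply the second claim and $B\succeq\lambda I$.
\end{proof}

\begin{lemma}\label{lem:round}
On $\Emu\cap\Epath$,
\[
\sum_{t=1}^T\sum_ip_i(t)\big(\Delta_i(t)-2\beta s_i(t)\big)\le39h^2T\epsilon .
\]
\end{lemma}
\begin{proof}
Let $e_j(t)=\sqrt{k_j}\,\|y_j(t)\|_{A(t)}+13h\epsilon$. By Lemma~\ref{lem:error}
and \eqref{eq:params},
\[
\sum_te_j(t)^2\le(\sqrt{20}+13)^2h^2T\epsilon^2\le320h^2T\epsilon^2 .
\]
There are at most $h$ scales, so $Y(t)=\sum_je_j(t)^2/(40h\epsilon)$ satisfies
$\sum_tY(t)\le8h^2T\epsilon$.

Fix $t$ and omit it from the notation. Use \eqref{eq:split},
Lemma~\ref{lem:error} and $\|\mu-\hmu\|\le3$, then Lemma~\ref{lem:pieces} and
\eqref{eq:params}, and finally the AM--GM inequality. For every arm $i$,
\begin{align*}
|b_i^\top(\mu-\hmu)|
&\le\sum_j\Big(|c_{ij}^\top y_j|+10h\sqrt{\eta_jL}\,\|c_{ij}\|_{B^{-1}}\Big)
+3\|Q_Jb_i\|\\
&\le\beta s_i+\sum_j\sqrt{\frac{\ell_{ij}}{k_j}}\;e_j
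\ \le\ \beta s_i+10h\epsilon\sum_j\frac{\ell_{ij}}{k_j}+Y .
\end{align*}
Consequently,
\[
b_i^\top\mu-Y\le U_i\le
b_i^\top\mu+2\beta s_i+20h\epsilon\sum_j\frac{\ell_{ij}}{k_j}+Y .
\]
Apply the left inequality to an optimal arm, then use \eqref{eq:design}, and then
average the right inequality over $p$. By \eqref{eq:check},
$\sum_ip_i\ell_{ij}/k_j\le1$ for every $j$. Therefore
\[
\sum_ip_i(\Delta_i-2\beta s_i)\le20h^2\epsilon+3\epsilon+2Y .
\]
Summing over $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:epoch}
With probability at least $1-\delta/h$, the regret of the $T$ rounds is at most
$84h^2L^{1/4}\psi\sqrt T$.
\end{lemma}
\begin{proof}
Let $X_t=\Delta_{a(t)}(t)-2\beta s_{a(t)}(t)$. Since
$\beta s_i(t)\le10h\sqrt{\eta_0L/\lambda}\le10h$, we have $X_t\in[-20h,2]$. By
the Azuma--Hoeffding inequality, with probability at least $1-e^{-L}$,
\[
\sum_t\big(X_t-\Ex[X_t\mid\cF_{t-1}]\big)\le22h\sqrt{TL/2}\le16hT\epsilon,
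\]
where we used $T\epsilon^2\ge L$. Lemma~\ref{lem:round} bounds
$\sum_t\Ex[X_t\mid\cF_{t-1}]$ on $\Emu\cap\Epath$. Next, $s^2\le2\ln(1+s^2)$ for
$0\le s\le1$. So Cauchy--Schwarz, \eqref{eq:logdet} and \eqref{eq:params} give
\[
2\beta\sum_ts_{a(t)}(t)\le20h\sqrt{\eta_0L}\,\sqrt{2T\lambda}\le29hT\epsilon .
\]
The three bounds add up to at most $84h^2T\epsilon=84h^2L^{1/4}\psi\sqrt T$. The
failure probability is at most $((2NT+1)h+1)e^{-L}\le\delta/h$.
\end{proof}

It remains to show that an epoch ends only if its guess is too small.

\begin{lemma}\label{lem:check}
Suppose that $\cX$ contains all contexts displayed so far, and that
$\Psi(\cX)\le\psi$. Then \eqref{eq:check} holds.
\end{lemma}
\begin{proof}
Every $n_j$ is at most $T/L\le T$, and $T/n_0=\lambda$. If $\gamma(n_0)>\lambda$,
the choice $n=n_0$ would give $\Psi^4>\lambda^2k_0=\psi^4$. So
$\gamma(n_0)\le\lambda$. The matrix $B(t)+b_ib_i^\top-\lambda I$ is a sum of at
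most $T$ terms $bb^\top$ with $b\in\cX$, and the first part of \eqref{eq:check}
follows.

Let $k=\sum_ip_i\ell_{ij}=\tr(n_jAQ_j)$. The rank of $A$ is at most $N$, and
$x/(1+x)\le1\wedge\ln(1+x)$ for $x\ge0$. Thus $k\le\gamma(n_j)\wedge N$. If
$\gamma(n_j)\le\lambda$, then $k\le k_0\le k_j$. Otherwise $j\ge1$ and
$\gamma(n_j)>T/n_j$, so $k^2T/n_j\le\Psi^4\le\lambda^2k_0$. This again says that
$k\le k_j$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:upper}}
Write $\psi_J$ for the guess of epoch $J$. Since $\gamma(n)\le n$, the unit ball
has $\Psi^4\le T(T\wedge N)$. For $J=h-1$ we have $\lambda\ge2^h>T$, so by
Lemma~\ref{lem:check} this epoch is never abandoned. Hence there are at most $h$
epochs.

Fix $J$, and condition on the past and the current contexts at the moment epoch
$J$ starts. From the round in which \eqref{eq:check} first fails, or once the
horizon is exhausted, replace all contexts and rewards by zero until the epoch
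has $T$ rounds. Whether to do so is known before an arm is drawn. The padded
process therefore satisfies the assumptions of Section~\ref{sec:setting}. It
never violates \eqref{eq:check}, and its regret equals that of the actual epoch.
By Lemma~\ref{lem:epoch} and a union bound, with probability at least $1-\delta$,
\[
\Reg(T)\le84h^2L^{1/4}\sqrt T\sum_{J\le J^*}\psi_J,
\]
where $J^*$ is the last epoch.

We have $2^{1/2}\le\psi_{J+1}/\psi_J\le2^{3/4}$, so the sum is at most
$3.42\,\psi_{J^*}$. If $J^*=0$, then $\psi_{J^*}\le L^{3/4}$. Otherwise
Lemma~\ref{lem:check} gives $\psi_{J^*-1}<\Psi(\cX)$, and so
$\psi_{J^*}\le1.69\,\Psi(\cX)$. Since $84\cdot3.42\cdot1.69<500$, undoing the
rescaling of the rewards proves the theorem. \qed

\section{Lower Bound: Proof of Theorem \ref{th:lower}}

We first treat a ball. The hidden arm and the accounting by posterior precision
are those of \citet{Jin}. We choose the number of blocks and the prior variance
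so that the argument needs only $\rho^2T\ge m$, rather than $\rho^2T\ge m^2$. The
short axes of an ellipsoid require this wider range.

\begin{lemma}\label{lem:ball}
Let $0<\rho\le1$ and $1\le m\le\rho^2T$. Put $K=m\wedge N$ and
$M=m\wedge\rho\sqrt T$. For every algorithm there are $\mu\in\RR^m$ with
$\|\mu\|\le1/2$ and an adaptive adversary with contexts in $\RR^m$ of norm at
most $\rho$ such that, under standard Gaussian noise,
$\Ex\,\Reg(T)\ge cK^{1/4}\sqrt{MT}$.
\end{lemma}
\begin{proof}
We lower bound the regret averaged over a prior, so we may assume that the
algorithm is deterministic. Surplus arms are filled with duplicates. Below,
$c_1\le1$ is a small universal constant, and $m_0\ge\max\{2,c_1^{-2}\}$ is a
large one.

If $m<m_0$, use the arms $\pm\rho e_1$ and $\mu=\pm e_1/(2\rho\sqrt T)$ with a
random sign. The two laws of the history have KL divergence at most $1/2$. By
Pinsker's inequality, the wrong arm is played with probability at least $1/4$ in
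each round. The regret is thus at least $\sqrt T/4$, which suffices. From now on
$m\ge m_0$, and so $K\ge2$.

\emph{Parameters.} Set
\[
H=\Big\lceil\frac{c_1M}{\sqrt K}\Big\rceil,\qquad
\alpha^2=\frac1{2H},\qquad
\sigma^2=\frac{H^2K}{64\,T\rho^2m},\qquad
\Gamma=\alpha\rho\sigma\sqrt m=\sqrt{\frac{HK}{128\,T}} .
\]
Since $M\ge\sqrt m\ge\sqrt K$, we have $H^2K\le4M^2$. Hence $\sigma^2m\le1/16$
and $T\rho^2\sigma^2\le m$. Also $H\le\lceil\sqrt T\rceil\le T$. We use $H$
blocks of $n=\lfloor T/H\rfloor$ rounds, which cover at least $T/2$ rounds. Any
remaining rounds have zero contexts.

\emph{Construction.} Draw $\mu\sim\cN(0,\sigma^2I)$. At the start of a block, let
$\cG$ be generated by all earlier plays and rewards, and by the variables
$i^\star,g_1,\dots,g_K$ of the earlier blocks. Inductively, $\mu$ given $\cG$ is
Gaussian, say $\cN(\nu,\Sigma)$. Let $w=\Sigma^{-1/2}(\mu-\nu)$. Draw a uniform
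index $i^\star\in\{1,\dots,K\}$ and independent
$\zeta_1,\dots,\zeta_K\sim\cN(0,I)$, and put
\[
g_{i^\star}=\alpha w+\sqrt{1-\alpha^2}\,\zeta_{i^\star},\qquad
g_i=\zeta_i\quad(i\ne i^\star).
\]
Throughout the block, display $b_i=\rho u_i$, where $u_i=g_i/\|g_i\|$.

The vector $g_{i^\star}$ and the rewards are affine observations of $\mu$ with
Gaussian noise. So the next posterior is Gaussian, with precision
$\Sigma^{-1}/(1-\alpha^2)+\sum_tx_tx_t^\top$, the sum being over the block. As
$(1-\alpha^2)^H\ge1/2$, in every block
\[
\Sigma\preceq\sigma^2I,\qquad
\tr\Sigma^{-1}\le2\Big(\frac m{\sigma^2}+T\rho^2\Big)\le\frac{4m}{\sigma^2},\qquad
\tr\Sigma^{1/2}\ge\frac{m\sigma}2 .
\]
The last bound follows from the second by Jensen's inequality.

Let $G=(g_1,\dots,g_K)$ and $w'=w-\alpha g_{i^\star}$. Given $\cG$ and $i^\star$,
the matrix $G$ is standard Gaussian, and $w'\sim\cN(0,(1-\alpha^2)I)$ is
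independent of it. Hence $\cG$, $i^\star$, $G$ and $w'$ are independent. With
$\mu'=\nu+\Sigma^{1/2}w'$ we have $\mu=\mu'+\alpha\Sigma^{1/2}g_{i^\star}$, and
so $\Ex\|\mu'\|^2\le\Ex\|\mu\|^2=\sigma^2m$. The mean reward of arm $j$ is
\[
b_j^\top\mu'+Z_{ji^\star},\qquad\text{where }
Z_{ji}=\alpha\,b_j^\top\Sigma^{1/2}g_i
=\alpha\rho\|g_i\|\,u_j^\top\Sigma^{1/2}u_i .
\]

\emph{The hidden arm is the best.} Let $\Omega$ be the event that
$\|G\|_{\mathrm{op}}\le3\sqrt m$ and, for all $i\ne j$,
\[
\|g_i\|\ge0.9\sqrt m,\qquad u_i^\top\Sigma^{1/2}u_i\ge0.45\,\sigma,\qquad
|u_j^\top\Sigma^{1/2}u_i|\le\frac\sigma{30},\qquad
|b_i^\top\mu'|\le\frac\Gamma{10}.
\]
On the sphere, $u\mapsto u^\top\Sigma^{1/2}u$ is $2\sigma$-Lipschitz with mean at
least $\sigma/2$, and $u\mapsto u^\top\Sigma^{1/2}u_i$ is $\sigma$-Lipschitz with
mean zero. By Lemma~\ref{lem:gauss}, the conditions other than the last fail with
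total probability $O(m^2)e^{-\Omega(m)}$. This is at most $1/8$ if $m_0$ is
large.

For the last condition, Markov's inequality gives $\|\mu'\|\le2\sigma\sqrt m$
with probability at least $3/4$. Given such a $\mu'$, the condition fails for some
$i$ with probability at most $2K\exp(-c_0m\alpha^2/400)$. Since
$c_1m/\sqrt K\ge c_1\sqrt m\ge1$, we have $H\le2c_1m/\sqrt K$, and so
$m\alpha^2\ge\sqrt K/(4c_1)$. If $c_1$ is small, this probability is at most
$1/8$ for all $K\ge2$. Altogether, $\Pr(\Omega)\ge1/2$.

On $\Omega$ we have $Z_{ii}\ge0.4\,\Gamma$, and $|Z_{ji}|\le0.1\,\Gamma$ for
$j\ne i$. So every arm other than $i^\star$ has gap at least $\Gamma/10$.

\emph{The hidden arm is hard to find.} Condition on $(\cG,G,w')$ such that
$\Omega$ holds. The index $i^\star$ is still uniform. Let $P_i$ be the law of the
block when $i^\star=i$, and let $P_0$ be its law when the mean rewards are
$b_j^\top\mu'$. For each $j$,
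$\sum_iZ_{ji}^2\le\alpha^2\rho^2\sigma^2\|G\|_{\mathrm{op}}^2\le9\Gamma^2$. By
the chain rule,
\[
\frac1K\sum_i\KL(P_0\|P_i)
=\frac1{2K}\,\Ex_{P_0}\sum_t\sum_iZ_{a(t)i}^2
\le\frac{9n\Gamma^2}{2K}\le\frac9{256}.
\]
By the inequalities of Pinsker and Jensen, in each round of the block
\[
\frac1K\sum_iP_i\big(a(t)=i\big)\le\frac1K+\sqrt{\frac9{512}}\le\frac34 .
\]
The regret averaged over the prior is therefore at least
$\frac T2\cdot\frac12\cdot\frac14\cdot\frac\Gamma{10}=T\Gamma/160$.

\emph{Bounding the parameter.} We always have $\Reg(T)\le2\rho T\|\mu\|$, and
$\Pr(\|\mu\|>1/2)\le2e^{-c_0m}$ because $\sigma\sqrt m\le1/4$. By
Cauchy--Schwarz, this event contributes at most
\[
2\rho T\sigma\sqrt m\,\sqrt{2e^{-c_0m}}=4\sqrt H\,e^{-c_0m/2}\,T\Gamma
\]
to the average. As $H\le2m$, this is at most $T\Gamma/320$ if $m_0$ is large. So
some fixed $\mu$ with $\|\mu\|\le1/2$ has expected regret at least
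$T\Gamma/320$, and $T\Gamma\ge\sqrt{c_1/128}\,K^{1/4}\sqrt{MT}$. For this $\mu$
the contexts depend only on the past and on the adversary's own random draws, as
required.
\end{proof}

\paragraph{Proof of Theorem \ref{th:lower}}
The ellipsoid contains the ball of radius $\rho_m$ in its first $m$ coordinates.
Lemma~\ref{lem:ball}, applied with the maximizing $m$, gives the lower bound.

To bound $\Psi(\cE)$, fix $0<n\le T$. Let $m$ be the largest index with
$n\rho_m^2\ge m$, or $m=0$ if there is none, and set $\rho_{d+1}=0$. Let $A$ be
the second moment matrix of a distribution on $\cE$. Then $A_{ll}\le1$ and
$\sum_{l>m}A_{ll}\le\rho_{m+1}^2$. By Hadamard's inequality,
\begin{equation}\label{eq:hadamard}
\ln\det(I+nA)\le\sum_l\ln(1+nA_{ll})
\le m\ln(1+T)+n\rho_{m+1}^2\le mh+m+1 .
\end{equation}
If $m=0$, then $\gamma(n)\le1$, and this $n$ contributes at most $1\le\Lambda$ to
$\Psi$. Otherwise $\gamma(n)\le3hm$ and $T/n\le\rho_m^2T/m$. In particular
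$m\le\rho_m^2T$, and
\[
\gamma(n)\big(\gamma(n)\wedge N\big)\Big(\gamma(n)\wedge\frac Tn\Big)
\le(3h)^3(m\wedge N)(m^2\wedge\rho_m^2T)\le(3h)^3\Lambda^4 .
\]
This proves the theorem. \qed

\paragraph{Proof of Corollary \ref{cor:poly}}
Values $n<1$ contribute at most $1$ to $\Psi$. The function
$n^{2\kappa}(n^\kappa\wedge T/n)$ increases up to $n=T^{1/(1+\kappa)}$ and is
monotone afterwards. Hence
$\Psi^4=\tilde O(\max\{T^{3\kappa/(1+\kappa)},T^{2\kappa}\})$, and
Theorem~\ref{th:upper} gives the upper bound.

For $\rho_m^2=m^{1-1/\kappa}$, inequality \eqref{eq:hadamard} gives
$\gamma(n)\le3hn^\kappa$ for $1\le n\le T$. In the definition of $\Lambda$, the
choice $m=\lfloor T^{\kappa/(1+\kappa)}\rfloor$ gives $\Lambda^4\ge m^3$, and the
choice $m=\lfloor T^\kappa\rfloor$ gives $\Lambda^4\ge m^2$. The lower bound now
follows from Theorem~\ref{th:lower}. \qed

\section{Conclusions}

We replaced the dimension in the regret bound of \citet{AG} by a function of the
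information gain of the displayed contexts, without further assumptions on the
adversary. The new bound determines the minimax regret on every ellipsoid up to
logarithmic factors. Under polynomial decay, adaptivity of the contexts stops
affecting the exponent exactly when the information gain reaches $\sqrt T$.

The results have three limitations. The hidden factors include powers of
$\log N$, so our bounds do not match when there are exponentially many arms. Sets
that are not ellipsoids can be easier than $\Psi$ suggests: the $d$ coordinate
vectors allow regret $\tilde O(\sqrt{dT})$ against any adversary. We do not know
which quantity governs a general set. Finally, the algorithm stores all past
contexts and is much slower than Thompson Sampling. It would be valuable to
obtain the same guarantee with a cost per round that does not grow with $t$.

\appendix
\section{Deferred proofs}

\subsection{Some concentration inequalities}

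We use two classical martingale bounds. \emph{Ville's inequality} states that a
nonnegative super-martingale starting at $1$ ever exceeds $e^L$ with probability
at most $e^{-L}$. The \emph{Azuma--Hoeffding inequality} states that if adapted
variables $X_1,\dots,X_T$ lie in an interval of length $l$, then
$\sum_t(X_t-\Ex[X_t\mid\cF_{t-1}])\le l\sqrt{TL/2}$ with probability at least
$1-e^{-L}$. The following facts can be found in \citet[Chapters 3, 5
and~7]{Vershynin}.

\begin{lemma}\label{lem:gauss}
There is a universal $c_0>0$ with the following properties. If $u$ is uniform on
the unit sphere of $\RR^m$ and $f$ is $1$-Lipschitz, then
$\Pr(|f(u)-\Ex f(u)|>x)\le2e^{-c_0mx^2}$ for all $x>0$. If $g\in\RR^m$ and
$G\in\RR^{m\times K}$, $K\le m$, have independent standard Gaussian entries, then
each of the events $\big|\|g\|-\sqrt m\big|>\sqrt m/10$ and
$\|G\|_{\mathrm{op}}>3\sqrt m$ has probability at most $2e^{-c_0m}$.
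\end{lemma}

\subsection{Proof of Lemma \ref{lem:events}}\label{app:events}

\paragraph{The event $\Emu$:}
Fix $\tau,i,j$ and condition on $\cF_{\tau-1}$. Let $c=c_{ij}(\tau)$,
$\eta=\eta_j$ and $w=\|c\|_{B(\tau)^{-1}}$. If $c=0$ there is nothing to prove,
so assume $w>0$. By \eqref{eq:probe} and \eqref{eq:step},
\begin{align*}
\|z_{u+1}\|^2_{B(u+1)^{-1}}\le\|z_{u+1}\|^2_{B(u)^{-1}}
&=\|z_u\|^2_{B(u)^{-1}}-\frac2\eta\|v_u\|^2_{A(u)}+\|A(u)v_u\|^2_{B(u)^{-1}}\\
&\le\|z_u\|^2_{B(u)^{-1}}-\frac1\eta\|v_u\|^2_{A(u)} .
\end{align*}
Therefore, on every sample path,
\begin{equation}\label{eq:energy}
\|z_u\|_{B(u)^{-1}}\le w,\qquad
\sum_{u\ge\tau}\|v_u\|^2_{A(u)}\le\eta w^2,\qquad
|v_u^\top x_u|\le\frac{\eta w}{\sqrt\lambda}.
\end{equation}
Let $\omega=\pm\sqrt{L/\eta}\,/w$ and $\phi=\omega v_u^\top x_u$. Then
$|\phi|\le\sqrt{\eta L/\lambda}\le1$. Using $|x_u^\top\mu|\le1$ and
$e^x\le1+x+x^2$ for $x\le3/2$,
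\[
\Ex[e^{\phi r_u}\mid\cF_{u-1},a(u)]
\le\exp\big(\phi\,x_u^\top\mu+\phi^2/2\big)\le1+\phi\,x_u^\top\mu+3\phi^2 .
\]
Now average over $a(u)\sim p(u)$. Since $\Ex[x_ux_u^\top\mid\cF_{u-1}]=A(u)$ and
$A(u)v_u=z_u-z_{u+1}$,
\[
\Ex\big[e^{\omega(S_{u+1}-S_u)}\mid\cF_{u-1}\big]
\le\exp\big(\omega(z_u-z_{u+1})^\top\mu+3\omega^2\|v_u\|^2_{A(u)}\big).
\]
Hence
\[
\exp\Big(\omega\big(S_u-(c-z_u)^\top\mu\big)
-3\omega^2\sum_{\tau\le t<u}\|v_t\|^2_{A(t)}\Big),\qquad u\ge\tau,
\]
is a super-martingale starting at $1$. By \eqref{eq:energy}, the subtracted term
is at most $3L$. Apply Ville's inequality for both signs of $\omega$. With
probability at least $1-2e^{-L}$, for all $u$,
\[
|S_u-(c-z_u)^\top\mu|\le4L/|\omega|=4\sqrt{\eta L}\,w .
\]
There are at most $NTh$ probes, so $\Pr(\Emu)\ge1-2NThe^{-L}$.

\paragraph{The event $\Epath$:}
We use the method of mixtures \citep[see][]{APS}, restarted at each point of the
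grid. Fix $q$. For consecutive points $t<t'$ of $\cT_q$ and $t\le\tau\le t'$,
complete the square to write
\[
\frac12\|\theta-\hmu(t)\|^2_{B(t)}
+\sum_{t\le u<\tau}\big[(r_u-x_u^\top\theta)^2-\xi_u^2\big]
=m_{t,\tau}+\|\theta-\theta_\tau\|^2_{V_\tau}.
\]
Here $m_{t,t}=0$ and
$V_\tau=\frac12B(t)+\sum_{t\le u<\tau}x_ux_u^\top\succeq\frac12B(\tau)$. For
$\tau<t'$, put $f=x_\tau^\top(\theta_\tau-\mu)$ and
$\chi=\|x_\tau\|^2_{V_\tau^{-1}}\le2s_{a(\tau)}(\tau)^2$. Both are determined by
$\cF_{\tau-1}$ and $a(\tau)$. Minimizing over $\theta$ gives
\[
m_{t,\tau+1}-m_{t,\tau}=\frac{(\xi_\tau-f)^2}{1+\chi}-\xi_\tau^2,
\]
and so
\[
\frac{\exp\big(-(m_{t,\tau+1}-m_{t,\tau})/2\big)}{\sqrt{1+\chi}}
=\Ex_{g\sim\cN(f,\chi)}\exp\big(g\xi_\tau-g^2/2\big).
\]
By the noise assumption, the right side has conditional mean at most $1$. Also
$\sqrt{1+\chi}\le1+s_{a(\tau)}(\tau)^2$. Multiply over all $\tau\le T$, and apply
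Markov's inequality and \eqref{eq:logdet}. With probability at least $1-e^{-L}$,
\begin{equation}\label{eq:mixture}
-\sum_{t<t'\text{ consecutive in }\cT_q}m_{t,t'}\le2L+2\lambda\le4\lambda .
\end{equation}

Assume \eqref{eq:mixture} and $\Emu$, and let
$\bar F_t=F_t-\sum_{\tau<t}\xi_\tau^2$. For consecutive $t<t'$ we have
$\hmu(t')\in C(t)$; this includes the case $\hmu(T+1)=\mu$. The function
$\bar F_t$ is quadratic with Hessian $2B(t)$, and $\hmu(t)$ minimizes it over the
convex set $C(t)$. Thus
\[
\bar F_t(\hmu(t'))\ge\bar F_t(\hmu(t))+\|\hmu(t')-\hmu(t)\|^2_{B(t)} .
\]
Adding the terms of rounds $t,\dots,t'-1$ and using the definition of $m_{t,t'}$,
\[
\bar F_{t'}(\hmu(t'))\ge
\bar F_t(\hmu(t))+\frac12\|\hmu(t')-\hmu(t)\|^2_{B(t)}+m_{t,t'} .
\]
Sum along the grid. Since $\bar F_1\ge0$ and
$\bar F_{T+1}(\mu)=\lambda\|\mu\|^2\le\lambda$, we obtain
$\frac12\sum\|\hmu(t')-\hmu(t)\|^2_{B(t)}\le5\lambda$. A union bound over the $h$
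values of $q$ completes the proof. \qed

\subsection{Computational details}\label{app:compute}

We count real arithmetic operations. The proof uses \eqref{eq:design} only on
$\Emu$, and Lemmas~\ref{lem:events} and~\ref{lem:check} hold for any
$\cF_{t-1}$-measurable choice of $p(t)$. So it suffices to give a procedure that
achieves \eqref{eq:design} on $\Emu$, and to cut it off with an arbitrary output
if it fails.

On $\Emu$, the vector $\mu$ satisfies each constraint \eqref{eq:constraint} with
slack at least $\sqrt{\eta_jL}\,w\ge w$, where $w=\|c\|_{B(\tau)^{-1}}$. By
\eqref{eq:energy}, $\|c-z_u\|\le2w\sqrt{\lambda+T}$. So $C(t)$ contains a ball of
radius $1/(2\sqrt{\lambda+T})$, where $\lambda\le TL$. It lies in a ball of
radius $2$, and is otherwise described by at most $2NT^2h$ linear inequalities.
The ellipsoid method \citep[Section 2.2]{Bubeck} therefore finds a point
$\tilde\mu\in C(t)$ with $F_t(\tilde\mu)\le F_t(\hmu(t))+\lambda\epsilon^2$. Its
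cost is polynomial in $d$, $N$, $T$, $L$ and $\ln(2+\max_\tau|r_\tau|)$. By
strong convexity, $\|\tilde\mu-\hmu(t)\|\le\epsilon$.

Next, apply the Frank--Wolfe method to \eqref{eq:objective} with $\tilde\mu$ in
place of $\hmu(t)$. Its duality gap is exactly $\max_iU_i-\sum_ip_iU_i$. The
second partial derivatives of the objective are at most
$10h\epsilon\sum_jn_j^2/k_j\le10h^2T^2\epsilon$ in absolute value. Hence one of
the first $O(h^2T^2)$ iterates has gap at most $\epsilon$
\citep[Theorem~2]{Jaggi}. Replacing $\tilde\mu$ by $\hmu(t)$ changes each $U_i$
by at most $\epsilon$, so this iterate satisfies \eqref{eq:design}.

\end{document}
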